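# The Cost of Robustness in Nonconvex Multi-objective Bilevel Optimization: Tight Bounds in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many objective evaluations are needed to find an $\epsilon$-stationary point of $\max_{\lambda\in\Lambda}\sum_i\lambda_i\ell_i(x)$. Here $\ell_1,\dots,\ell_n$ are smooth nonconvex functions, such as the values of $n$ bilevel problems. For every permutation-invariant convex set of weights $\Lambda$ and all small $\epsilon$, the answer is
$$\Theta\big((\sqrt n+n\sqrt\tau)\,\epsilon^{-2}\big),$$
where $\tau$ is the total-variation radius of $\Lambda$. The upper bound comes from a new algorithm, LaRP. The lower bound holds for all randomized algorithms, even with access to derivatives of every order. Thus the min-max problem costs $\Theta(n\epsilon^{-2})$, as do conditional value at risk (CVaR) at a fixed level and $\chi^2$ or KL balls of fixed radius. Variance regularization costs $\Theta(n^{3/4}\epsilon^{-2})$. For arbitrarily many Lipschitz objectives, we show that CVaR at level $\alpha\in[1/n,1/2]$ costs $\Theta(\min\{n\epsilon^{-2},\alpha^{-1}\epsilon^{-4}\})$. All these bounds are tight up to universal constants.

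## 1 Introduction

Consider $n$ pairs $(f_i,g_i)$ of upper-level (UL) and lower-level (LL) objectives that share a variable $x$ in a closed convex set $\mathcal X$. For a nonempty closed convex subset $\Lambda$ of the simplex $\Delta_n$, the robust multi-objective bilevel optimization (BLO) problem is
$$\min_{x\in\mathcal X}F(x)\triangleq\max_{\lambda\in\Lambda}\sum_{i\in[n]}\lambda_i\ell_i(x),\qquad \ell_i(x)\triangleq f_i(x,y_i^\star(x)),\qquad y_i^\star(x)\triangleq\arg\min_y g_i(x,y).\tag{1}$$
The choice $\Lambda=\Delta_n$ gives the min-max problem of Gu et al. (2023). If $\Lambda$ contains only the uniform vector $\lambda^0$, then $F$ is the average objective. The sets in between give distributionally robust optimization (DRO).

Evaluating one $\ell_i$ requires solving an LL problem, so the dependence on $n$ decides whether robustness is affordable. Gu et al. emphasize a convergence bound that is sublinear in $n$. However, each of their iterations visits every objective, and they leave large or infinite $n$ as an open direction. For the average, variance reduction lowers the total cost from $n\epsilon^{-2}$ to $\sqrt n\,\epsilon^{-2}$. We ask how much of this saving survives when the average is made robust.

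The answer depends on $\Lambda$ through a single number,
$$\tau\triangleq\max_{\lambda\in\Lambda}\tfrac12\|\lambda-\lambda^0\|_1\in[0,1).$$
Write $T\triangleq L\Delta_F/\epsilon^2$, where $L$ is the smoothness constant of the $\ell_i$ and $\Delta_F$ bounds the initial gap. Our contributions are the following.

- **(Algorithm)** The **La**zy **R**obust **P**rox-linear method, LaRP, uses $O(n+(\sqrt n+n\sqrt\tau)T)$ evaluations for any $\Lambda$.
- **(Matching lower bound)** For every permutation-invariant $\Lambda$ and all small $\epsilon$, no randomized algorithm improves on LaRP by more than a universal constant. In particular, the min-max problem cannot be solved at a cost sublinear in $n$.
- **(Arbitrarily many objectives)** For $G$-Lipschitz objectives with $G^2\ge L\Delta_F$, the average of the worst $\alpha$-fraction costs $\Theta(\min\{n,G^2/(\alpha\epsilon^2)\}\,T)$ evaluations. The upper bound extends to $n=\infty$.

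**Paper Outline.** Section 2 reviews earlier work. Section 3 states the algorithms and theorems, Section 4 applies them, and Section 5 lists what remains open. Appendices A and B contain the proofs.

## 2 Problem and Related Work

We count evaluations of a single objective and its gradient. Computation between evaluations is free, as is usual in oracle complexity. Table 1 summarizes the results.

*Table 1: Evaluations needed as $\epsilon\to0$. The middle column gives the best earlier bound of order $\epsilon^{-2}$ known to us.*

| Criterion | Earlier upper bound | This paper |
|---|---|---|
| Maximum | $O(nT)$ | $\Theta(nT)$ |
| Average after dropping the $k$ smallest values, $1\le k<n$ | $O(nT)$ | $\Theta(\sqrt{nk}\,T)$ |
| $\chi^2$ or KL ball of radius $r\le1$ | $O(nT)$ | $\Theta((\sqrt n+nr^{1/4})T)$ |
| Variance regularization ($\chi^2$ radius $\Theta(1/n)$) | $O(nT)$ | $\Theta(n^{3/4}T)$ |
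| Average | $O(\sqrt n\,T)$ | $\Theta(\sqrt n\,T)$ |

**Multi-Objective BLO.** Gu et al. (2023) obtain an $\widetilde O(\sqrt nK^{-2/5})$ error bound after $K$ passes with noisy oracles. Hu et al. (2022) and Chen et al. (2024) treat variants with a strongly concave maximization. For a single objective with noisy first-order oracles, Z. Gu et al. (2026) prove an $\epsilon^{-6}$ lower bound. None of these works determines the cost in $n$.

**Averages and Composite Problems.** The prox-linear method solves (1) in $O(T)$ full passes (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). For averages, the recursive estimator of Nguyen et al. (2017) gives $O(n+\sqrt nT)$ (Fang et al., 2018). This is optimal under averaged smoothness (Fang et al., 2018; Zhou and Gu, 2019). Our proof covers this endpoint for individually smooth objectives, but our claims of novelty concern $\tau>0$. Zhang and Xiao (2022) combine variance reduction with prox-linear steps for a different structure, a convex function of an average of maps.

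**Robust Optimization in Machine Learning.** For convex losses, Levy et al. (2020) give DRO methods whose cost does not depend on $n$. Jin et al. (2021) treat nonconvex DRO with a penalty, including smoothed CVaR. Davis and Drusvyatskiy (2019) prove an $\epsilon^{-4}$ rate for weakly convex expectations. We work with the unsmoothed objective and obtain the sharp joint dependence on $n$, $\alpha$ and $\epsilon$.

**Closely Related Work.** Carmon et al. (2021, 2024) study the maximum of $n$ *convex* functions. Their lower bound hides each link of a chain in one objective, which relies on a single objective being able to receive a large weight. Our construction also works when all weights are close to $1/n$. Q. Wu et al. (2026) and W. Wu et al. (2026) give lower bounds for general nonconvex-concave problems. In their models the dependence on the dual variable is also behind the oracle, and their bounds do not apply to (1).

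We borrow several tools. Carmon et al. (2024) reuse linearizations near a reference point. The batch surrogate for CVaR is from Levy et al. (2020). Deng and Gao (2021) analyze minibatch model-based methods through the stability argument of Bousquet and Elisseeff (2002). Our hidden random directions follow Carmon et al. (2020), and our gates adapt the smoothed progress indicators of Arjevani et al. (2023).

## 3 Algorithm and Analysis

An *evaluation of accuracy $\eta$* at $(i,x)$ returns an affine function $l_i^x$, determined by $(i,x)$, such that
$$|l_i^x(x)-\ell_i(x)|\le\eta^2/L,\qquad\|\nabla l_i^x-\nabla\ell_i(x)\|\le\eta.$$
The tolerance allows for inexact LL solutions.

### 3.1 LaRP Algorithm

Write $F$ as the average $\bar\ell$ plus the correction $\max_{\lambda\in\Lambda}\langle\lambda-\lambda^0,\ell(x)\rangle$. An error of size $\delta$ in the values $\ell_i$ changes the correction by at most $2\tau\delta$. The correction can therefore be built from old linearizations, while sampling tracks the gradient of the average. Put
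$$q_\star\triangleq\min\{\tau^{-1/2},\sqrt n\}.$$

> **Algorithm 1 (LaRP).** Let $q=\lfloor q_\star\rfloor$ and let $K$ be a multiple of $q$. Run $K/q$ epochs. Each starts from the current point, denoted $x_0$, and ends at $x_q$.
>
> 1. Evaluate all objectives at $x_0$. Set $R(u)=\max_{\lambda\in\Lambda}\sum_i(\lambda_i-\frac1n)\,l_i^{x_0}(u)$ and $v_0=\frac1n\sum_i\nabla l_i^{x_0}$.
> 2. For $t=0,\dots,q-1$:
>    - If $t\ge1$, draw a list $S_t$ of $q$ independent uniform indices and set $v_t=v_{t-1}+\frac1q\sum_{i\in S_t}(\nabla l_i^{x_t}-\nabla l_i^{x_{t-1}})$.
>    - Set $x_{t+1}=\arg\min_{u\in\mathcal X}\ \langle v_t,u\rangle+R(u)+11L\|u-x_t\|^2$.
>
> Return $\bar x$, drawn uniformly from the $K$ points at which a step began.

For very large $n$ we consider the CVaR set $\Lambda_\alpha\triangleq\{\lambda\in\Delta_n:\lambda_i\le1/(\alpha n)\ \forall i\}$. The case $\alpha=1/n$ is the maximum.

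> **Algorithm 2 (Sampled prox-linear method).** Fix an integer $k\ge1$ and let $b=\lceil k/\alpha\rceil$. Repeat $K$ times, with $x$ the current point:
>
> 1. Draw a list $S$ of $b$ independent uniform indices and evaluate them at $x$.
> 2. Let $M_S(u)$ be the average of the $k$ largest entries of $(l_i^x(u))_{i\in S}$.
> 3. Move to $x_S=\arg\min_{u\in\mathcal X}M_S(u)+L\|u-x\|^2$.
>
> Return $\bar x$, drawn uniformly from the $K$ points at which a step began.

Each step of either method solves an explicit strongly convex problem.

### 3.2 Analysis

**Assumptions.** The first assumption holds throughout. The others are used only where stated.

- **Assumption 1.** Each $\nabla\ell_i$ is $L$-Lipschitz, and $F$ at the initial point exceeds $\inf_{\mathcal X}F$ by at most $\Delta_F$.
- **Assumption 2.** Each $\ell_i$ satisfies $\|\nabla\ell_i\|\le G$.
- **Assumption 3.** Each $g_i(x,\cdot)$ is smooth and strongly convex with condition number at most $\kappa_g$. The maps $\nabla f_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are Lipschitz, and $\nabla_yf_i$ and $\nabla^2_{xy}g_i$ are bounded. All constants are uniform in $x$ and $i$.

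**Stationarity of Solutions.** The function $F+\frac L2\|\cdot\|^2$ is convex. We use the gradient of the Moreau envelope of $F$:
$$\hat x\triangleq\arg\min_{u\in\mathcal X}F(u)+L\|u-x\|^2,\qquad\mathcal G(x)\triangleq2L\|x-\hat x\|.$$
An algorithm *succeeds* if it returns $x$ with $\mathcal G(x)\le\epsilon$ with probability at least $2/3$, on every admissible instance in every dimension. Below, $c$ and $C$ denote positive universal constants.

**Theoretical Complexity.**

**Theorem 1 (LaRP convergence).** *For any $\Lambda$, Algorithm 1 makes at most $3nK/q$ evaluations and satisfies*
$$\mathbb E\,\mathcal G(\bar x)^2\le256L\Delta_F/K+6144\,q^2\eta^2.$$
*Hence it succeeds with $O(n+(\sqrt n+n\sqrt\tau)T)$ evaluations of accuracy $\eta=\epsilon/(200q)$.*

Our lower bounds hold for $\mathcal X$ equal to the whole space. They also allow a *local oracle*, which returns the germ of $\ell_i$ at the query point, including the exact value and all derivatives.

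**Theorem 2 (Optimality of LaRP).** *Let $n\ge2$, let $\Lambda$ be permutation-invariant, and let $T\ge Cq_\star$. Every successful randomized algorithm needs at least $c(\sqrt n+n\sqrt\tau)T$ queries to a local oracle.*

The condition $T\ge Cq_\star$ is also the one under which the additive $n$ in Theorem 1 is absorbed.

**Theorem 3 (Arbitrarily many objectives).** *Let Assumption 2 hold, let $1/n\le\alpha\le1/2$, and let $T\ge C$.*

*(a) For $\Lambda=\Lambda_\alpha$ and $\eta\le G$, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal G(\bar x)^2\le32L\Delta_F/K+768G^2/k+128\eta^2.$$
*Hence, for $\epsilon\le G$, it succeeds with $O(TG^2/(\alpha\epsilon^2))$ evaluations of accuracy $c\epsilon$.*

*(b) Suppose $G^2\ge L\Delta_F$. For any $\Lambda\supseteq\Lambda_\alpha$, every successful randomized algorithm needs at least $c\min\{n,G^2/(\alpha\epsilon^2)\}\,T$ queries to a local oracle.*

For $\Lambda_\alpha$, the cheaper of the two algorithms therefore matches (b).

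**Corollary 1 (Bilevel oracle calls).** *Under Assumptions 1–3, an evaluation in either algorithm takes $\widetilde O(\sqrt{\kappa_g})$ calls for values, gradients and Hessian-vector products of $f_i,g_i$. Both lower bounds hold for such calls too. In particular, for $T\ge C$, min-max multi-objective BLO needs $\Omega(nT)$ calls, and $\widetilde O(\sqrt{\kappa_g}\,nT)$ suffice.*

Here $\widetilde O$ hides logarithms of $n$, $1/\epsilon$ and the problem constants.

**Comparison with Related Work.** Theorem 2 is consistent with Gu et al. (2023). Their $\sqrt n$ multiplies an error bound after $K$ full passes, and their criterion pairs stationarity of a weighted sum with an expected gap in $\lambda$. Ours concerns $F$ itself. Our lower bounds cover noisy oracles, since exact answers are a special case. Our upper bounds need accurate evaluations.

**Proof Sketch of Theorem 2.** The hard instance has $M$ stages, each protected by a random password of about $n/2$ bits.

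1. While a stage is active, its password shifts the objective values by $\pm\Theta(1/\tau)$. Each objective reveals one bit.
2. The maximizing weights respond to all $n$ shifts at once. Known linear terms turn this response into a force that moves an auxiliary variable $w$ to the password.
3. A term shared by all objectives opens the next stage only when $w$ is near the password. So no point is stationary before the last stage is complete, yet an algorithm needs $\Omega(n)$ queries per stage.
4. With bounded curvature, a shift of size $1/\tau$ can be switched on over a distance $q\approx\tau^{-1/2}$. We keep the slope of $F$ of constant order along this distance, so each stage uses only $O(q)$ of the gap.

This allows $M\approx T/q$ stages and gives $\Omega(n\sqrt\tau\,T)$. When $\tau\lesssim1/n$, we place the bits in gradients instead of values and take $q=\sqrt n$.

## 4 Applications

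**Worst-Case and Tail Objectives.** Dropping the $k$ smallest values gives $\tau=k/n$, so the cost is $\Theta(\sqrt{nk}\,T)$. Ignoring the easiest 1% of tasks is therefore as expensive as the full min-max problem, up to a constant.

**Divergence Balls.** For $r\le1$, the $\chi^2$ ball $\{\lambda\in\Delta_n:n\|\lambda-\lambda^0\|^2\le r\}$ lies inside the KL ball of radius $r$. Both have $\sqrt r/3\le\tau\le\sqrt{r/2}$. The upper estimate is Pinsker's inequality. For the lower one, put weights $(1\pm\sqrt r)/n$ on $\lfloor n/2\rfloor$ pairs. The $\chi^2$ radius $\Theta(1/n)$ gives the variance regularization of Duchi and Namkoong (2019), where LaRP saves a factor $n^{1/4}$ over the prox-linear method.

**A Population of Tasks.** The proof of Theorem 3(a) uses only independent sampling, so it applies to any distribution over tasks. Theorem 3(b) allows repeated queries to the same task. Hence the variance reduction that gives $\epsilon^{-3}$ for a population average cannot improve on $\epsilon^{-4}$ for CVaR.

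## 5 Concluding Remarks

For permutation-invariant weight sets, the total-variation radius determines the high-accuracy cost of nonconvex robust optimization. Four questions remain open here:

- the optimal joint dependence on $n$ and $\tau$ when individual objectives are noisy;
- the cost as $n\to\infty$ at fixed $\epsilon$ for sets other than $\Lambda_\alpha$;
- whether Theorem 3(b) holds when $G^2<L\Delta_F$;
- whether the savings in evaluations can be matched in arithmetic cost.

## Appendix A: Convergence Analysis

### A.1 Preliminaries

Put $\zeta=2\eta^2/L$. Smoothness and Young's inequality give
$$|\ell_i(u)-l_i^x(u)|\le L\|u-x\|^2+\zeta.\tag{2}$$
For $x\in\mathcal X$, let $D=\|\hat x-x\|$. The problem defining $\hat x$ is $L$-strongly convex, so $F(\hat x)\le F(x)-\frac32LD^2$. Convexity of $F+\frac L2\|\cdot\|^2$ then gives
$$F(x+\beta(\hat x-x))\le F(x)-\beta LD^2\qquad(0\le\beta\le1).\tag{3}$$

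### A.2 Proof of Theorem 1

An epoch makes at most $n+2q^2\le3n$ evaluations. Fix an epoch and condition on its starting point. Define
$$\tilde F=\bar\ell+R,\qquad V=\sum_{t<q}\|x_{t+1}-x_t\|^2,\qquad e_t=v_t-\nabla\bar\ell(x_t),\qquad D_t=\|\hat x_t-x_t\|.$$
We will use $\|x_t-x_0\|^2\le qV$ and $\tau q^2\le1$. Since $\|\lambda-\lambda^0\|_1\le2\tau$ on $\Lambda$, (2) gives
$$|F(u)-\tilde F(u)|\le2\tau L\|u-x_0\|^2+2\zeta.\tag{4}$$

*Estimator error.* Form $v_t$ with exact gradients along the same trajectory. Its error is a martingale starting at zero, whose $t$-th increment has conditional second moment at most $L^2\|x_t-x_{t-1}\|^2/q$. The actual $v_t$ differs from it by at most $(2t+1)\eta\le2q\eta$. Therefore
$$\sum_{t<q}\mathbb E\|e_t\|^2\le2L^2\,\mathbb EV+8q^3\eta^2.\tag{5}$$

*One step.* For all $u\in\mathcal X$,
$$|\bar\ell(u)-\bar\ell(x_t)-\langle v_t,u-x_t\rangle|\le L\|u-x_t\|^2+\|e_t\|^2/(2L).$$
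Applying this at $x_{t+1}$ and at $u$, and using the definition of $x_{t+1}$, we get
$$\tilde F(x_{t+1})\le\tilde F(u)+12L\|u-x_t\|^2-10L\|x_{t+1}-x_t\|^2+\|e_t\|^2/L.$$
Take $u=x_t+\beta(\hat x_t-x_t)$. By (3), (4) and $\|u-x_0\|^2\le2\beta^2D_t^2+2qV$,
$$\tilde F(u)\le\tilde F(x_t)-\beta LD_t^2+4L\beta^2D_t^2+6\tau LqV+4\zeta.$$
With $\beta=1/32$, the terms in $D_t^2$ from the two inequalities total $-LD_t^2/64=-\mathcal G(x_t)^2/(256L)$.

*One epoch.* Sum over $t$, and apply (4) at $x_0$ and $x_q$. The coefficient of $LV$ is at most $-10+6+2$, so
$$F(x_q)-F(x_0)\le-\sum_{t<q}\frac{\mathcal G(x_t)^2}{256L}-2LV+\sum_{t<q}\frac{\|e_t\|^2}L+8q\zeta.$$
By (5), the last three terms have total expectation at most $24q^3\eta^2/L$. Summing over the epochs proves the stated bound. For $K\ge1536T$ and $\eta=\epsilon/(200q)$ it is at most $\epsilon^2/3$, and Markov's inequality gives success. ∎

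### A.3 Proof of Theorem 3(a)

Fix the current point $x$ and write $l_i=l_i^x$. These functions are $G'$-Lipschitz with $G'=2G$. Let
$$h(v)=\max_{\lambda\in\Lambda_\alpha}\langle\lambda,v\rangle,\qquad M(u)=h(l(u)),\qquad\bar M(u)=\mathbb EM_S(u).$$

**Lemma 1.** *The function $\bar M-M$ is $(4G'/\sqrt k)$-Lipschitz.*

*Proof.* Let $Q_v$ be the decreasing rearrangement of $v\in\mathbb R^n$, viewed as a function on $(0,1)$. Then $h(v)=\frac1\alpha\int_0^\alpha Q_v$. If $U_1,\dots,U_b$ are independent uniform variables with increasing order statistics $U_{(j)}$, then $\bar M(u)=\mathbb E\frac1k\sum_{j\le k}Q_{l(u)}(U_{(j)})$.

Put $\varphi=Q_{l(u)}-Q_{l(u')}$, so that $\|\varphi\|_\infty\le G'\|u-u'\|$. With $Z=\#\{j:U_j\le\alpha\}$,
$$\Big|\frac1k\sum_{j\le k}\varphi(U_{(j)})-\frac1k\sum_{U_j\le\alpha}\varphi(U_j)\Big|\le\frac{|Z-k|}k\|\varphi\|_\infty.$$
The two terms on the left have means $\bar M(u)-\bar M(u')$ and $\frac{\alpha b}k(M(u)-M(u'))$. We have $k\le\alpha b\le k+1$, $\ \mathbb E|Z-k|\le\sqrt{k+1}+1$ and $|M(u)-M(u')|\le\|\varphi\|_\infty$. So the Lipschitz constant is at most $G'(\sqrt{k+1}+2)/k\le4G'/\sqrt k$. ∎

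**Lemma 2.** $\mathbb E[\bar M(x_S)-M_S(x_S)]\le2G'^2/(kL)$.

*Proof.* Write $S=(i_1,\dots,i_b)$ and let $S^{-j}$ omit entry $j$. Note that $b-1\ge k$.

Optimality of $x_S$ is certified by weights $\lambda\in[0,1/k]^b$ that sum to one and attain $M_S(x_S)$. Delete entry $j$ and pass its weight to the unsaturated entries, in decreasing order of their values at $x_S$. The new weights attain $M_{S^{-j}}(x_S)$, and the associated subgradient changes by at most $2G'\lambda_j$. The subproblem is $2L$-strongly convex, so $\|x_S-x_{S^{-j}}\|\le G'\lambda_j/L$. Hence
$$\sum_j\|x_S-x_{S^{-j}}\|\le G'/L.\tag{6}$$

Take an independent copy $(i_1',\dots,i_b')$ of $S$. Let $S^{[j]}$ use the copy in the first $j$ entries, and let $S^{(j)}$ use it in entry $j$ only. Put $H_j=M_{S^{[j]}}-M_{S^{[j-1]}}$. The quantity to be bounded equals $\sum_j\mathbb EH_j(x_S)$.

If $\sigma(u)$ is the $k$-th largest value among the $b-1$ entries shared by $S^{[j]}$ and $S^{[j-1]}$, then
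$$H_j=\tfrac1k\big(\max\{l_{i'_j},\sigma\}-\max\{l_{i_j},\sigma\}\big).$$
So $H_j$ is $(2G'/k)$-Lipschitz. Swapping $i_j$ and $i_j'$ negates $H_j$ and turns $S$ into $S^{(j)}$. Therefore
$$\mathbb EH_j(x_S)=\tfrac12\mathbb E[H_j(x_S)-H_j(x_{S^{(j)}})]\le\tfrac{G'}k\mathbb E\|x_S-x_{S^{(j)}}\|\le\tfrac{2G'}k\mathbb E\|x_S-x_{S^{-j}}\|.$$
Summing over $j$ and using (6) proves the lemma. ∎

For fixed $u\in\mathcal X$, strong convexity gives
$$M_S(x_S)+L\|x_S-x\|^2+L\|x_S-u\|^2\le M_S(u)+L\|u-x\|^2.$$
Take expectations and apply both lemmas, using $\frac{4G'}{\sqrt k}\|x_S-u\|\le L\|x_S-u\|^2+\frac{4G'^2}{kL}$. This yields
$$\mathbb E\big[M(x_S)+L\|x_S-x\|^2\big]\le M(u)+L\|u-x\|^2+24G^2/(kL).$$
By (2), $|F-M|\le L\|\cdot-x\|^2+\zeta$. Taking $u=x+\frac14(\hat x-x)$ and using (3),
$$\mathbb EF(x_S)\le F(x)-\frac{\mathcal G(x)^2}{32L}+\frac{24G^2}{kL}+2\zeta.$$
Summing over the $K$ steps proves the bound. Success follows with $K=\lceil CT\rceil$ and $k=\lceil CG^2/\epsilon^2\rceil$. ∎

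### A.4 Proof of Corollary 1

We use Lemma 2.2 of Ghadimi and Wang (2018). Under Assumption 3, $y_i^\star$ is Lipschitz, and
$$\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i,$$
evaluated at $(x,y)$, differs from $\nabla\ell_i(x)$ by at most a problem constant times $\|y-y_i^\star(x)\|$. The same kind of bound holds for $|f_i(x,y)-\ell_i(x)|$, because $\nabla_yf_i$ is bounded.

Apply accelerated gradient descent from the origin to the LL problem and then to the linear system. Each halving of the error takes $O(\sqrt{\kappa_g})$ calls. Steps of both algorithms have length $O(\sqrt n\,G/L)$, so all initial errors are polynomially bounded. This gives the upper bounds.

For the lower bounds, take $f_i(x,y)=\ell_i(x)$ and $g_i(x,y)=\frac12\|y\|^2$ with the instances below, which are Lipschitz. ∎

## Appendix B: Lower Bounds

### B.1 Construction

**Passwords.** Fix $m\ge1$, $N\ge2$ and disjoint nonempty sets $I_{j,a}\subseteq[n]$ of equal size, for $j\in[m]$ and $a\in[N]$. In $\mathbb R^{mN}$ let $b_{j,a}=e_{j,a}-\frac1N\sum_{a'}e_{j,a'}$. Put $b_i=b_{j,a}$ if $i\in I_{j,a}$, and $b_i=0$ if $i$ lies in none of the sets. For $s\in[N]^m$ define
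$$p(s)=\frac{30}{\sqrt m}\sum_jb_{j,s_j}.$$
Then $\sum_ib_i=0$ and $\|p(s)\|\le30$. With $d_H$ the Hamming distance and $i\in I_{j,a}$,
$$\|p(s)-p(s')\|^2=\frac{1800\,d_H(s,s')}m,\qquad\langle b_i,p(s)\rangle=\frac{30}{\sqrt m}\Big(\mathbf 1\{s_j=a\}-\frac1N\Big).\tag{7}$$

We assume $\lambda^0\in\Lambda$ and consider two cases.

- **Case A.** For some $\nu\in(0,1]$ with $\nu\ge\tau/4$, the set $\Lambda$ contains $\lambda^s\triangleq(1-\nu)\lambda^0+\nu\,\mathrm{Unif}(\bigcup_jI_{j,s_j})$ for every $s$. Set $q=\nu^{-1/2}$.
- **Case B.** We have $\tau\le1/(30n)$, $N=2$ and $m=\lfloor n/2\rfloor$, and the $I_{j,a}$ are singletons. Set $q=\sqrt n$. Here $\|b_i\|^2\le\frac12$, and $\Pi=\sum_ib_ib_i^\top$ is an orthogonal projection that fixes every $p(s)$.

**Auxiliary functions.** Universal constants $W$, $C_0$, $C_1$ will be chosen in that order. Put $Q=C_1q$.

- $\Gamma$ is smooth and nondecreasing. It is zero exactly on $(-\infty,1]$ and equals one on $[2,\infty)$.
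- $\Phi$ is smooth, nonnegative and nondecreasing. Its derivative has compact support and equals $2$ on $[-2,2]$.
- $\chi(w)=1-\Gamma(\|w\|-1)$. It equals one for $\|w\|\le2$ and zero for $\|w\|\ge3$.
- $\phi_R$ is the Huber function with $\phi_R(0)=0$ whose gradient is the projection onto the ball of radius $R$.
- $\pi(x)=(1-\Gamma(\|x\|/Q))\,x$. It is the identity for $\|x\|\le Q$. In every dimension, $\|\pi\|\le2Q$, $\|D\pi\|\le C_\pi$ and $\|D^2\pi\|\le C_\pi/Q$, where $C_\pi$ depends only on $\Gamma$.
- $\Xi(0)=0$ and $\Xi'(z)=C_0\,\Gamma(|z|)\,(1-\Gamma(z-4q))$. So $\Xi=0$ on $[-1,1]$, $\ \Xi\le6C_0q$, and $\Xi'=C_0$ on $(-\infty,-2]\cup[2,4q]$.

**The instance.** The variable is $X=(x_1,\dots,x_M,w)\in(\mathbb R^d)^M\times\mathbb R^{mN}$, and the initial point is $0$. Draw unit vectors $\xi_t\in\mathbb R^d$ and passwords $s^t\in[N]^m$ uniformly and independently, for $t\in[M]$. Put $p_t=p(s^t)$ and $z_t=\langle\xi_t,\pi(x_t)\rangle$. Define the gates and the target
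$$\gamma_t(z)=\Gamma\Big(\frac{z_{t-1}}q-2\Big)\,\Gamma\Big(2-\sum_{k\ge t}\Gamma\Big(\frac{z_k}q-1\Big)^2\Big),\qquad\theta(z)=\sum_t\gamma_t(z)\,p_t,$$
where the first factor of $\gamma_1$ is $1$. The objectives are
$$\ell_i(X)=\phi_W(w)+\sum_{t=1}^M\Big[\frac{\phi_Q(x_t)}{4q}-\Xi(z_t)-\gamma_t(z)\,\chi(w-p_t)\,\Phi(z_t)\Big]+r_i(z,w),$$
where
$$r_i=\frac{30\sqrt m}\nu\,\langle b_i,\theta(z)-w\rangle\ \ \text{(Case A)},\qquad r_i=-n\,\langle b_i,\theta(z)\rangle\langle b_i,\pi(w)\rangle\ \ \text{(Case B)}.$$

### B.2 Regularity

**Lemma 3.** *At each $z$, at most one gate is nonzero. The others vanish there with all their derivatives. Moreover, $\|\nabla\gamma_t\|\le C/q$ and $\|\nabla^2\gamma_t\|\le C/q^2$, with $C$ depending only on $\Gamma$.*

*Proof.* If $t\ge2$ and $\gamma_t(z)>0$, then $z_{t-1}>3q$. The inner sum of every earlier gate is then at least $1$, so those gates are zero. Wherever a gate is zero, one of its two factors has argument at most $1$, and all derivatives of $\Gamma$ vanish there.

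For the bounds, rescale to $q=1$ and call the inner sum $\Sigma$. Where $\gamma_t>0$ we have $\Sigma<1$. Also $\|\nabla\Sigma\|^2\le C\Sigma$, and $\nabla^2\Sigma$ is diagonal and bounded. The chain rule finishes the proof. ∎

**Lemma 4.** *Each $\ell_i$ is $L_0$-smooth for a universal $L_0\ge C_\pi$, and is $C(\sqrt M+q^2\sqrt m)$-Lipschitz. Moreover, $F(0)-\inf F\le CMq$.*

*Proof.* Let $H_i(z,w)$ be $\ell_i$ without its Huber terms, which are $1$-smooth.

In Case A, $r_i$ is a linear function of $w$ plus a combination of gates whose coefficients are at most $900q^2$ in size, by (7). In Case B, $n|\langle b_i,p_t\rangle|\le Cq$, and the $k$-th derivative of $\gamma_t(z)\pi(w)$ is $O(q^{1-k})$ for $k=1,2$. In both cases Lemma 3 gives
$$\|\nabla^2H_i\|\le C,\qquad|\partial_{z_t}H_i|\le Cq,\qquad\|\nabla H_i\|\le C(\sqrt M+q^2\sqrt m).$$
The map $(x_t)\mapsto(z_t)$ has Jacobian norm at most $C_\pi$. Composing with it adds to the Hessian a block-diagonal term of norm at most $Cq\cdot C_\pi/Q\le C$. The Huber terms have gradient norm at most $C\sqrt M$. This proves the first two claims.

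For the gap, $\lambda^0\in\Lambda$ gives $F\ge\bar\ell$. The average of the $r_i$ is $0$ in Case A and $-\langle\theta,\pi(w)\rangle\ge-60Q$ in Case B. Hence $F\ge-CMq$. At $X=0$ the shared terms are at most $0$. In Case B all $r_i$ vanish there. In Case A, $\max_{\lambda\in\Lambda}\langle\lambda,r\rangle\le2\tau\|r\|_\infty\le1800\tau/\nu\le7200$. ∎

### B.3 Stationary Points

**Lemma 5.** *Define $\mathcal G$ with $L=L_0$. If $\mathcal G(X)\le1$, then $z_M(X)>3$.*

*Proof.* We have $\|X-\hat X\|\le1/(2L_0)$, so it suffices to show $z_M(\hat X)>4$. Everything below is evaluated at $\hat X$. By optimality of $\hat X$ and Danskin's theorem, some $\lambda\in\Lambda$ attaining $F(\hat X)$ satisfies $\|\sum_i\lambda_i\nabla\ell_i\|\le1$.

Fix this $\lambda$, and put $\rho=\sum_i\lambda_ir_i$ and $v=-\nabla_w\rho$. The $w$-component of the gradient gives
$$\Big\|\nabla\phi_W(w)-\sum_t\gamma_t\Phi(z_t)\nabla\chi(w-p_t)-v\Big\|\le1.\tag{8}$$

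*Step 1: the coupling term.* We claim two facts.

(i) $|\partial_{z_t}\rho|$ is bounded by a constant independent of $C_0$ and $C_1$.

(ii) If $\theta=p_t$, then $\langle v-p_t,w-p_t\rangle\le\|w-p_t\|$.

In Case A, $\rho=\langle v,\theta-w\rangle$ with $v=\frac{30\sqrt m}\nu\sum_i\lambda_ib_i$. By (8), $\|v\|\le W+C$, so Lemma 3 gives (i). Replacing $\lambda$ by $\lambda^{s^t}\in\Lambda$ would turn $v$ into $p_t$. Since $\lambda$ is a maximizer, $\langle v-p_t,\theta-w\rangle\ge0$, which gives (ii).

In Case B, $\rho=-\langle B\theta,\pi(w)\rangle$ with $B=n\sum_i\lambda_ib_ib_i^\top$, and $\|B-\Pi\|\le n\tau\le1/30$. So $\|B\theta-\theta\|\le1$ and $\|v\|\le31C_\pi$. Choose $W\ge33$ large enough that (8) then forces $\|w\|<W$, and require $C_1\ge W$. Now $\pi$ is the identity near $w$ and $v=B\theta$. Both facts follow.

*Step 2: each $z_t$ is low or high.* Put
$$\beta_t=\partial_{z_t}\Big[\rho-\sum_k\gamma_k\,\chi(w-p_k)\Phi(z_k)\Big].$$
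By (i) and Lemma 3, $|\beta_t|\le C'$ for a constant $C'$ independent of $C_0$ and $C_1$. The $x_t$-component of the gradient is
$$\frac{\nabla\phi_Q(x_t)}{4q}+(\beta_t-\Xi'(z_t))\,\nabla_{x_t}z_t.$$
Set $C_0=C'+3$, and take $C_1\ge W$ with $C_1/4>C_\pi(C'+C_0)+1$. If $\|x_t\|\ge Q$, this component has norm greater than $1$. So $\|x_t\|<Q$, and its inner product with $\xi_t$ gives
$$\Big|\frac{z_t}{4q}-\Xi'(z_t)+\beta_t\Big|\le1.\tag{9}$$
If $z_t\le-2$ or $2\le z_t\le4q$, the expression inside (9) is at most $1-C_0+C'=-2$. Hence each $z_t$ is either *low* ($|z_t|<2$) or *high* ($z_t>4q$). In particular, all gates are locally constant.

*Step 3: $z_M$ is high.* Suppose not. Let $t-1$ be the last high index, with $t=1$ if there is none. Then $t\le M$, $\gamma_t=1$ and $\theta=p_t$.

Take the inner product of the vector in (8) with $w-p_t$. Using $\langle\nabla\chi(w-p_t),w-p_t\rangle\le0$ and (ii),
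$$\langle\nabla\phi_W(w)-p_t,\,w-p_t\rangle\le2\|w-p_t\|.$$
The map $\nabla\phi_W$ is monotone and is the identity within distance $3$ of $p_t$. So the left side is at least $\min\{\|w-p_t\|,3\}\,\|w-p_t\|$. It follows that $\|w-p_t\|\le2$ and $\chi(w-p_t)=1$.

Since the gates are locally constant, $\beta_t=-\Phi'(z_t)=-2$. The expression inside (9) is then at most $\frac12-2<-1$, a contradiction. ∎

### B.4 The Cost of One Password

Let $s$ be uniform on $[N]^m$. In each round of a game, a player names a pair $(j,a)$ and a vector $w$. The player learns whether $s_j=a$ and whether $\|w-p(s)\|\le3$. Call the latter event a *hit*.

**Lemma 6.** *There is a universal $c_*>0$ such that a hit occurs in the first $k=\lfloor c_*mN\rfloor$ rounds with probability at most $1/10$.*

*Proof.* We may assume that the player is deterministic and is always told that no hit occurred, since this changes nothing up to the first hit. Call a round a *discovery* if it receives the answer $s_j=a$ for a new $j$. Each move is determined by its round number and the set of earlier discovery rounds. Put $m'=\lceil m/2\rceil$ and $m''=\lfloor m/50\rfloor$.

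Specifying the first $m'$ discovery rounds prescribes $m'$ coordinates of $s$. So the probability of at least $m'$ discoveries is at most
$$\binom k{m'}N^{-m'}\le(2ec_*)^{m'}.$$

Otherwise, a hit round and the discoveries before it form a nonempty subset of $[k]$ of size at most $m'$, and this subset determines $w$. The number of such subsets is at most
$$\sum_{i=1}^{m'}\frac{k^i}{i!}\le N^{m'}(e^{c_*m}-1).$$
By (7), two passwords hit by the same $w$ differ in at most $m''$ coordinates. So one $w$ hits at most $\binom m{m''}N^{m''}\le2^{m/7}N^{m''}$ passwords, by the entropy bound on binomial coefficients.

The exponent $m'+m''-m$ is nonpositive and at most $\frac12-0.48m$. Since $N\ge2$, this second case has probability at most
$$(e^{c_*m}-1)\,2^{m/7}N^{m'+m''-m}\le2(e^{c_*m}-1)\,2^{-m/3}.$$
Both bounds tend to zero uniformly in $m$ as $c_*\to0$. ∎

### B.5 The Cost of All Stages

**Lemma 7.** *Let $d$ be sufficiently large. An algorithm making $J\le c_*MmN/2$ queries to a local oracle returns a point with $|z_M|<1$ with probability at least $7/10$.*

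*Proof.* Define $\ell_i^{[t]}$ from $\ell_i$ by deleting $\Xi(z_k)$ and setting $z_k=0$ inside all gates, for every $k\ge t$. Its gates with index greater than $t$ vanish, so it involves only $(\xi_k,s^k)_{k\le t}$. It agrees with $\ell_i$ near every point satisfying
$$|z_k|<1\quad\text{for all }k\ge t.\tag{10}$$

Run the algorithm against a simulated oracle that starts in stage $1$. In stage $t$ it answers with the germ of $\ell_i^{[t]}$. The stage ends after a query with $\|w-p_t\|\le3$, and the simulation stops if stage $M$ ends.

For every other query in stage $t$, the term containing $\chi(w-p_t)$ vanishes nearby. The answer is then independent of $\xi_t$, and depends on $s^t$ only through $\langle b_i,p_t\rangle$. By (7), this reveals at most whether $s^t_j=a$ for one pair $(j,a)$.

Thus, conditionally on the earlier stages, stage $t$ is an instance of the game in Lemma 6. Call it *short* if it ends within $c_*mN$ queries. The expected number of short stages is at most $M/10$. Completing all $M$ stages within $J$ queries requires at least $M/2$ short ones, which has probability at most $1/5$.

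Now count the output as an additional query. Fix $k$ and a query number. Whether that query is made in a stage $t\le k$, and if so the query itself, is independent of $\xi_k$. Since $\|\pi\|\le2Q$, Chebyshev's inequality shows that it is made in such a stage and has $|z_k|\ge1$ with probability at most $4Q^2/d$.

For $d\ge40Q^2M(J+1)$, all queries therefore satisfy (10) for their stage with probability at least $9/10$. On that event the simulated and true runs coincide while the simulation lasts. So with probability at least $7/10$, the runs coincide, stage $M$ has not ended, and the output has $|z_M|<1$. ∎

### B.6 Proof of Theorems 2 and 3(b)

Replace $\ell_i(X)$ by $\epsilon\sigma\,\ell_i(X/\sigma)$, where $\sigma=L_0\epsilon/L$. This multiplies $\mathcal G$ by $\epsilon$. By Lemma 4, the new objectives are $L$-smooth and $C\epsilon(\sqrt M+q^2\sqrt m)$-Lipschitz, with gap at most $CMq\epsilon^2/L$.

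Take $M=\lfloor cT/q\rfloor$, so that the gap is at most $\Delta_F$. We have $M\ge1$ when $T\ge Cq$. By Lemmas 5 and 7, an algorithm with at most $c_*MmN/2$ queries finds an $\epsilon$-stationary point with probability at most $3/10$ over the random instance, and hence on some fixed instance. Every successful algorithm therefore needs
$$\Omega(mNT/q)\ \text{queries}.\tag{11}$$
It remains to choose the parameters.

**Theorem 2.** Symmetry and convexity give $\lambda^0\in\Lambda$. Take $N=2$, $m=\lfloor n/2\rfloor$ and singleton sets $I_{j,a}$. If $\tau\le1/(30n)$, Case B applies with $q=q_\star$.

Otherwise, choose $\lambda\in\Lambda$ attaining $\tau$, and let $\varphi(k)$ be the sum of the $k$ largest entries of $\lambda-\lambda^0$. The function $\varphi$ is concave, vanishes at $0$ and $n$, and has maximum $\tau$. Hence $\varphi(m)\ge\tau m/n\ge\tau/3$.

Let $S$ index the $m$ largest entries of $\lambda$. Averaging $\lambda$ over the permutations that preserve $S$ gives
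$$(1-\nu')\lambda^0+\nu'\,\mathrm{Unif}(S)\in\Lambda,\qquad\nu'=\frac{\varphi(m)}{1-m/n}\ge\frac\tau3.$$
By convexity and symmetry, Case A applies with $\nu=\tau/3$. Then $q=\sqrt{3/\tau}\le10q_\star$.

In both cases (11) is $\Omega(nT/q_\star)=\Omega((\sqrt n+n\sqrt\tau)T)$. ∎

**Theorem 3(b).** Take
$$N=\lfloor1/\alpha\rfloor,\qquad m=\min\{\lfloor n/N\rfloor,\ \lfloor cG^2/\epsilon^2\rfloor\},\qquad|I_{j,a}|=\lfloor n/(mN)\rfloor,\qquad\nu=\tfrac14.$$
Here $m\ge1$ because $G^2/\epsilon^2\ge T\ge C$. Each set $\bigcup_jI_{j,s_j}$ has at least $n/(2N)\ge\alpha n/2$ elements. So every entry of $\lambda^s$ is at most $\frac1n+\frac1{2\alpha n}\le\frac1{\alpha n}$, and $\lambda^s\in\Lambda_\alpha\subseteq\Lambda$. Also $\lambda^0\in\Lambda_\alpha$, so Case A applies with $q=2$.

Both $M$ and $m$ are at most $cG^2/\epsilon^2$, so the objectives are $G$-Lipschitz for small enough $c$. Finally, $mN=\Omega(\min\{n,G^2/(\alpha\epsilon^2)\})$, and (11) gives the claim. ∎
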